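# On Linear-Time Universal Portfolios and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's universal portfolio has the optimal $O(d\log T)$ regret against constantly rebalanced portfolios of $d$ assets, and it needs no bound on the gradients. The known methods with logarithmic regret are expensive. Those that take $O(d)$ time per round guarantee only $\tilde O(\sqrt{dT})$ regret, even on i.i.d. markets. We close this gap for every market whose days arrive in random order. We write the problem as an entropy-regularized bilinear game, of the kind that underlies accelerated Perceptrons, and let the player who weights the data absorb the instability of its opponent. The resulting algorithm has no tuning parameters, stores two vectors, and takes time linear in the number of nonzero returns. Its regret is $O(d\log(dT))$ in expectation and with high probability. The same dynamic gives: a) an $\tilde O(d^2/\epsilon)$-time method for minimizing an *expected logarithmic loss*, improving on $\tilde O(d^2/\epsilon^2)$; b) $O(d^2\log(dT))$ regret for learning *quantum states* from rank-one outcomes, with one linear system per round; c) $O(\log^2T)$ regret against all *Gaussian location mixtures* for data of magnitude $O(\sqrt{\log T})$, in one pass.

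## 1 Introduction

In online portfolio selection, an investor spreads her wealth over $d$ assets according to a probability vector $w_t$. She then observes a return vector $r_t\in\mathbb R_+^d\setminus\{0\}$, and her wealth is multiplied by $\langle r_t,w_t\rangle$. Her regret is

$$\mathrm{Reg}_T=\max_{w}\sum_{t=1}^T\log\langle r_t,w\rangle-\sum_{t=1}^T\log\langle r_t,w_t\rangle .$$

If $r_t$ lists the likelihoods of an observation under $d$ models, this is also the problem of learning mixture weights under the logarithmic loss. Cover (1991) achieved the optimal regret $O(d\log T)$. Doing so cheaply is a long-standing problem (van Erven et al., 2020), because the loss is not Lipschitz, smooth or strongly convex. The table shows the main guarantees for $T\ge d$. Here $G$ is a gradient bound, and logarithmic factors are omitted from the earlier running times.

| Method | Regret | Time per round | Order of the days |
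|---|---|---|---|
| Cover (1991); Kalai and Vempala (2002) | $d\log T$ | $\mathrm{poly}(d,T)$ | any |
| Jézéquel et al. (2022) | $d\log T$ | $d^2T$ | any |
| Zimmert et al. (2022) | $d^2\log^2T$ | $\mathrm{poly}(d)$ | any |
| Hazan et al. (2007) | $Gd\log T$ | at least $d^2$ | any |
| Soft-Bayes (Orseau et al., 2017) | $\sqrt{dT\log d}$ | $d$ | any |
| This paper | $d\log T$ | $\mathrm{nnz}(r_t)\le d$ | random |

To our knowledge, no method with $O(d)$ time and memory was known to beat $\sqrt T$ regret uniformly over markets, even with i.i.d. returns. This leaves a basic question: *on a stochastic market, can Cover's regret be achieved at the cost of reading the data?*

We show that it can. Our algorithm can be written as a game resembling the one in the analysis of accelerated Perceptrons by Wang, Hanashiro, Guha and Abernethy (2022). In their game, one player chooses a classifier by a follow-the-leader rule and the other chooses entropy-regularized weights on the examples. The second player looks ahead, and its gain from doing so cancels the first player's stability term. Their players make a full pass over the data in each round. Our data player achieves a similar cancellation while seeing only one example.

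**Theorem 1 (informal).** *Fix any $T\ge d$ return vectors and present them in uniformly random order. Algorithm 1 uses $O(d)$ memory and $O(\mathrm{nnz}(r_t))$ operations in round $t$. Its regret is $O(d\log T)$, both in expectation and with high probability. The same pass yields a portfolio whose total log-wealth on the $T$ days is within $O(d\log T)$ of the maximum.*

Random order includes all i.i.d. markets, for which this regret is already optimal. For other distributions on orders, the expected regret grows by at most twice the relative entropy to the uniform distribution. We do not obtain logarithmic regret for worst-case orders.

The analysis holds on any compact convex set. It depends on the data only through a log-determinant, which can be far smaller than the dimension. This gives three further results.

- *Expected logarithmic loss.* Tsai et al. (2024) find an $\epsilon$-optimal point in time $\tilde O(d^2/\epsilon^2)$. We need time $\tilde O(sd/\epsilon)$, where $s\le d$ is the expected number of nonzero entries in a sample.
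- *Quantum states.* On $d\times d$ density matrices we obtain $O(d^2\log(dT))$ regret in random order, while storing only a constant number of $d\times d$ matrices.
- *Nonparametric mixtures.* Algorithm 1 adapts, without modification, to redundancy among the components. For Gaussian location mixtures its regret is polylogarithmic in the size of the grid of means.

## 2 Related Work

**Portfolio selection.** Besides the methods in the table, Luo et al. (2018) and Mhammedi and Rakhlin (2022) give second-order algorithms with $d^2\,\mathrm{polylog}(T)$ regret. Linear-time methods go back to Helmbold et al. (1998). Tsai et al. (2023) obtain logarithmic regret cheaply on easy data, such as markets with small variation. Online EM has asymptotic guarantees under regularity conditions on the distribution (Cappé and Moulines, 2009). Our bound holds for every set of returns and every horizon.

**Stochastic and random-order optimization.** Koren (2013) asked how quickly the fast statistical rate can be reached for exp-concave losses. Mhammedi and Gatmiry (2023) and Wang, Zhao and Zhou (2025) achieve total time $\tilde O(d^3/\epsilon)$ when gradients are bounded, an assumption that the portfolio loss violates. Garber et al. (2020) and Sherman et al. (2021) study online optimization in random order, where their logarithmic bounds rely on strong convexity of the average loss.

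**Games and no-regret dynamics.** With Wang et al. (2022) our formulation shares a bilinear game with an entropic data player, the use of look-ahead to cancel a stability term, and linearly growing averaging weights. The resulting update is a Frank–Wolfe step, whose interpretation as a game is due to Abernethy and Wang (2017). The initial perturbation resembles that of Kalai and Vempala (2005), although ours does not grow with $T$.

**Sampling.** Moving along a ray until a potential has risen by an exponential amount is the rule used by rejection-free samplers (Peters and de With, 2012; Bouchard-Côté et al., 2018; Bierkens et al., 2019). Comparing a process with a reversed one is the idea behind the identities of Jarzynski (1997) and Neal (2001). Exponentially distributed step lengths are used in optimization by Zhang and Cutkosky (2024). Log-determinant regret bounds are familiar from Gaussian process prediction (Seeger et al., 2008). We combine these ideas to bound regret, with no estimate of a mixing time.

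## 3 Preliminaries

**Notation.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. For $M\succ0$, let $\|z\|_M^2=z^\top Mz$. The probability simplex is $\Delta^d$, and $\mathrm{nnz}(r)$ counts the nonzero entries of $r$. Running times count operations on real numbers, including draws of standard Gaussian and exponential variables.

**The random-order model.** We work with a general decision set.

**Assumption 1.** *The set $\mathcal W\subset\mathbb R^m$ is compact, convex and contained in the unit ball. A point $w_1\in\mathcal W$ is given. The data $a_1,\dots,a_T\in\mathbb R^m$ satisfy $\langle a_i,w\rangle\ge0$ for all $w\in\mathcal W$, and $\langle a_i,w_1\rangle=1$.*

Neither the regret nor the decisions of our algorithm change when a data vector is multiplied by a positive number. So the last condition only requires $\langle a_i,w_1\rangle>0$. For portfolios it holds automatically when $w_1$ is uniform.

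The data are fixed in advance. In round $t$ the learner plays $w_t\in\mathcal W$ and then sees $r_t=a_{\pi(t)}$. The permutation $\pi$ is independent of the learner's randomness, and it has the uniform distribution $U$ unless stated otherwise. Shuffling an i.i.d. sequence leaves its law unchanged, so the model covers i.i.d. data.

Let $F(w)=\sum_i\log\langle a_i,w\rangle$, and fix a maximizer $w^*$ of $F$ over $\mathcal W$. Since $F(w^*)\ge F(w_1)=0$, every $\langle a_i,w^*\rangle$ is positive. We study

$$\mathrm{Reg}_T=F(w^*)-\sum_{t=1}^T\log\langle r_t,w_t\rangle,\qquad \mathrm{Gap}_T=F(w^*)-F(w_{T+1})\ge0 .$$

**No-regret dynamics for the logarithmic loss.** For $b>0$, the Gibbs variational principle gives

$$\log b=\min_p\Big\{b\,\mathbb E_{x\sim p}[x]+\int p\log p\Big\}.$$

The minimum is over densities on $(0,\infty)$, and the exponential distribution with rate $b$ attains it. Maximizing $F$ is therefore the game

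$$\max_{w\in\mathcal W}\ \min_{p_1,\dots,p_T}\ \sum_{i=1}^T\Big(\mathbb E_{x\sim p_i}[x]\,\langle a_i,w\rangle+\int p_i\log p_i\Big).\tag{1}$$

As in the smooth Perceptron, the payoff is bilinear apart from an entropy term for the player who weights the data. We play (1) one example at a time.

> **Protocol 1: Dynamics with sampled weights**
>
> **Input:** $w_1$ and positive weights $\alpha_t$. Let $B_t=1+\sum_{s<t}\alpha_s$.
>
> For $t=1,\dots,T$:
> 1. Play $w_t$ and observe $r_t$.
> 2. The $p$-player draws a weight $x_t>0$.
> 3. The $w$-player receives the payoff function $x_t\langle r_t,\cdot\rangle$ and chooses $v_t\in\mathcal W$.
> 4. Set $w_{t+1}=\big(w_1+\sum_{s\le t}\alpha_sv_s\big)/B_{t+1}$.

## 4 A Linear-Time Universal Portfolio

### 4.1 The two players

Let $K(u)=\max_{w\in\mathcal W}\langle u,w\rangle$. Let $v(u)$ be a maximizer, with ties broken by a fixed measurable rule. The $w$-player follows the leader, starting from a small perturbation:

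$$u_0\sim\mathcal N(0,I/m),\qquad u_t=u_{t-1}+x_tr_t,\qquad v_t=v(u_t).\tag{2}$$

This player is unstable. The usual bound on its regret contains the terms

$$K(u_t)-K(u_{t-1})-x_t\langle r_t,v(u_{t-1})\rangle\ \ge 0,\tag{3}$$

and there is no regularizer to control them.

We charge these terms to the $p$-player. Its best response to a fixed $w$ would be to draw $\xi_t\sim\mathrm{Exp}(1)$ and solve $x_t\langle r_t,w\rangle=\xi_t$. Instead, it anticipates how the leader will change, and counts (3) as part of its own cost. It draws an independent $\xi_t\sim\mathrm{Exp}(1)$ and chooses the unique $x_t>0$ with

$$K(u_{t-1}+x_tr_t)=K(u_{t-1})+\xi_t .\tag{4}$$

On the simplex, (2) and (4) describe a race. A finish line $b$ advances by $\xi_t$, the assets run at speeds $r_{t,j}$, and the first asset to reach the line gains weight.

> **Algorithm 1: Portfolio selection by racing**
>
> **Initialize:** $u\sim\mathcal N(0,I/d)$, $\ b=\max_ju_j$, $\ S=\mathbf 1/d$, $\ B=1$.
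>
> For $t=1,2,\dots$:
> 1. Play $w_t=S/B$ and observe $r_t$.
> 2. Draw $\xi_t\sim\mathrm{Exp}(1)$ and set $b\leftarrow b+\xi_t$.
> 3. Let $x_t=\min_{j:\,r_{t,j}>0}(b-u_j)/r_{t,j}$, and let $j_t$ be the smallest minimizing index.
> 4. Set $u\leftarrow u+x_tr_t$, $\ S_{j_t}\leftarrow S_{j_t}+\alpha_t$, $\ B\leftarrow B+\alpha_t$.
>
> ---
> **Equivalent form under Protocol 1**, with $\mathcal W=\Delta^d$ and $w_1=\mathbf 1/d$:
>
> $\mathsf{OL}^p$: the best response with look-ahead, equation (4).
>
> $\mathsf{OL}^w$: follow the leader, equation (2).

**Proposition 1.** *The two forms of Algorithm 1 produce the same portfolios. After $O(d)$ initialization, the first form uses $O(d)$ memory and $O(\mathrm{nnz}(r_t))$ operations in round $t$, with $w_t$ stored as the pair $(S,B)$.*

### 4.2 Regret of the dynamic

Define

$$H=\sum_{i=1}^Ta_ia_i^\top,\qquad \Gamma=\log\det\big(I+81\,mT^6H\big).$$

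The algorithm does not use either quantity.

**Theorem 2.** *Under Assumption 1, run Protocol 1 with the players (2) and (4) and with $\alpha_t=(t+1)^{c-1}$, where $c\in\{1,2\}$. Let*

$$X=\Big(1-\frac1c\Big)\mathrm{Reg}_T+\frac1c\,\mathrm{Gap}_T .$$

*(a) If $\pi$ has distribution $Q$, then $\mathbb E[X]\le\Gamma+4+\mathrm{KL}(Q\|U)$.*

*(b) If $\pi$ is uniform, $\delta\in(0,1)$ and $\log(3/\delta)\le T$, then with probability at least $1-\delta$,*

$$X\le\Gamma+6+2\log(3/\delta).$$

For $c=2$ we have $\mathrm{Reg}_T\le2X$, and for $c=1$ we have $\mathrm{Gap}_T=X$. The leaders $v_t$ do not depend on the weights $\alpha_t$, so a single run can maintain both averages.

The proof is in Appendix B. Rule (4) gives $x_t$ a density proportional to $\langle r_t,v_t\rangle e^{-\xi_t}$. In random order, the latest example is uniform among those seen so far. Averaging over it turns this density into a directional derivative of the cumulative log-wealth. As a result, $X$ is bounded by a log-likelihood ratio between the dynamic and a reversed process, plus the logarithm of a volume ratio. The second term gives $\Gamma$.

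**Theorem 3.** *Let $\Gamma_d=d\log(1+81d^2T^7)$. For any $T$ nonzero vectors in $\mathbb R_+^d$, presented in random order, Algorithm 1 with $\alpha_t=t+1$ satisfies*

$$\mathbb E[\mathrm{Reg}_T]\le2\Gamma_d+8 .$$

*If $\log(3/\delta)\le T$, then $\mathrm{Reg}_T\le2\Gamma_d+12+4\log(3/\delta)$ with probability at least $1-\delta$. With $\alpha_t=1$, half of each bound holds for $\mathrm{Gap}_T$.*

**Remark (optimality).** When the returns are i.i.d. standard basis vectors, the problem is universal coding of a memoryless source. For fixed $d$, the minimax redundancy is $\frac{d-1}{2}\log T+O(1)$ (Xie and Barron, 1997). So the order $d\log T$ cannot be improved by any algorithm.

**Remark (other orders).** Suppose that after the shuffle, an adversary who does not see the learner's randomness relocates at most $k$ days. Each final order can arise from at most $T^{2k}$ initial orders, so $\mathrm{KL}(Q\|U)\le2k\log T$. The bound on expected regret then grows by at most $4k\log T$.

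To guard against arbitrary orders, split the initial wealth equally between Algorithm 1 and Soft-Bayes. This adds $\log2$ to the regret of each and takes $O(d)$ time per round. It keeps the $O(\sqrt{dT\log d})$ guarantee on every sequence.

## 5 Beyond Portfolios

### 5.1 Minimizing an expected logarithmic loss

Let $r$ be a random nonzero vector in $\mathbb R_+^d$, scaled so that its entries sum to $d$, and let $W(w)=\mathbb E\log\langle r,w\rangle$. Maximizing $W$ over $\Delta^d$ includes computing the Kelly portfolio, fitting mixture weights and solving Poisson inverse problems. The stochastic dual averaging method of Tsai et al. (2024) takes time $\tilde O(d^2/\epsilon^2)$.

**Theorem 4.** *Let $s=\mathbb E[\mathrm{nnz}(r)]$ and $\epsilon\in(0,1/2]$. From $O(\frac d\epsilon\log\frac d\epsilon)$ independent samples one can compute $\hat w\in\Delta^d$ with $\max_wW(w)-\mathbb E[W(\hat w)]\le\epsilon$. The method uses $O(d)$ memory and expected time $O(\frac{sd}\epsilon\log\frac d\epsilon)$.*

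### 5.2 Learning quantum states

Let $\mathcal W$ be the set of $d\times d$ density matrices, with $\langle r,w\rangle=\mathrm{tr}(rw)$ and $w_1=I/d$. The data are nonzero positive semidefinite matrices, and $F$ is the log-likelihood of quantum state tomography.

For arbitrary orders, Zimmert et al. (2022) obtain $O(d^3\log^2T)$ regret with a second-order method in $d^2$ variables. Tseng et al. (2023) obtain $O(d^2\log(d+T))$ regret by solving, in each round, a convex program that involves all past data. In random order, much less computation is needed.

**Theorem 5.** *On density matrices, the bounds of Theorem 3 hold for the players (2) and (4), with $\Gamma_d$ replaced by $d^2\log(1+81d^2T^7)$. The method uses $O(d^2)$ memory and solves a constant number of $d\times d$ eigenproblems per round. If $r_t$ has rank one, round $t$ needs only one $d\times d$ linear system and $O(d^2)$ further operations.*

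### 5.3 Nonparametric Gaussian mixtures

Let $\varphi$ be the standard normal density. Given means $\theta_1,\dots,\theta_d$, an observation $z$ defines the return vector $(\varphi(z-\theta_j))_{j\le d}$. A portfolio $w_t$ defines the predictive density $f_t=\sum_jw_{t,j}\,\varphi(\cdot-\theta_j)$. On a fine grid, a regret bound linear in $d$ is poor, but $\Gamma$ remains small.

**Theorem 6.** *Let $R\ge1$ and $T\ge2$, and let $z_1,\dots,z_T\in[-R,R]$ arrive in random order. Run Algorithm 1 with $\alpha_t=t+1$ on $d=\lceil2R\sqrt T\rceil+1$ equally spaced means from $-R$ to $R$. Then*

$$\sup_\mu\sum_{i=1}^T\log\int\varphi(z_i-\theta)\,d\mu(\theta)-\mathbb E\sum_{t=1}^T\log f_t(z_{\pi(t)})=O\big((R^2+\log T)^2\big),$$

*where $\mu$ ranges over all probability measures on $\mathbb R$.*

**Remark.** Sub-Gaussian data satisfy $R=O(\sqrt{\log T})$ with high probability. The average regret is then $O(\log^2T/T)$, and the data need not come from a mixture. This is the order of the squared Hellinger rate known for the batch nonparametric maximum likelihood estimator (Zhang, 2009). The classical one-pass method, predictive recursion (Newton, 2002), has the same cost per grid point as ours, but its general rate guarantee is polynomially slower (Martin and Tokdar, 2009).

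## 6 Conclusion

When the days arrive in random order, Cover's regret can be achieved, up to a constant factor for $T\ge d^2$, in time linear in the input. The algorithm follows the leader without regularization and lets the data player pay for the resulting instability. Two questions remain. One is whether a linear-time method can reach the sharp leading term $\frac{d-1}2\log T$. The other is what regret is possible at this cost for worst-case orders.

## Appendix A. Auxiliary Lemmas

**Lemma 1 (the $p$-player).** *Fix $u\in\mathbb R^m$ and a data vector $a$. For each $\xi>0$, the equation $K(u+xa)=K(u)+\xi$ has a unique solution $x>0$. If $\xi\sim\mathrm{Exp}(1)$, this solution has density*

$$x\mapsto\langle a,v(u+xa)\rangle\,e^{-(K(u+xa)-K(u))}.$$

*Proof.* The function $k(s)=K(u+sa)-K(u)$ is convex and Lipschitz, with $k(0)=0$. It is nondecreasing because $\langle a,w\rangle\ge0$ on $\mathcal W$. It is unbounded because $k(s)\ge s+\langle u,w_1\rangle-K(u)$. By convexity it is strictly increasing wherever it is positive. This gives existence and uniqueness.

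Moreover, $\Pr[x>s]=\Pr[\xi>k(s)]=e^{-k(s)}$, so $x$ has density $k'e^{-k}$. The number $\langle a,v(u+sa)\rangle$ is a subgradient of $k$ at $s$, and hence equals $k'(s)$ for almost every $s$. ∎

**Lemma 2 (the $w$-player).** *On every run,*

$$\sum_{t=1}^Tx_t\langle r_t,w\rangle\le2\|u_0\|+\sum_{t=1}^T\xi_t\qquad\text{for all }w\in\mathcal W .$$

*In particular, taking $w=w_1$ gives $\sum_tx_t\le2\|u_0\|+\sum_t\xi_t$.*

*Proof.* The left side equals $\langle u_T-u_0,w\rangle$, which is at most $K(u_T)+\|u_0\|$. By (4), $K(u_T)=K(u_0)+\sum_t\xi_t\le\|u_0\|+\sum_t\xi_t$. ∎

**Lemma 3.** *Let $C,D\succ0$, and let $p$ and $q$ be the densities of $\mathcal N(0,C)$ and $\mathcal N(0,C+D)$. For all $z,z'$,*

$$\log\frac{p(z)}{q(z')}\le\frac12\log\det(I+C^{-1}D)+\frac12\|z'-z\|^2_{D^{-1}} .$$

*Proof.* The normalizing constants give the determinant. For the exponents,

$$\|z'\|^2_{(C+D)^{-1}}=\max_g\big\{2\langle g,z\rangle-\|g\|_C^2+2\langle g,z'-z\rangle-\|g\|_D^2\big\}\le\|z\|^2_{C^{-1}}+\|z'-z\|^2_{D^{-1}}.\qquad∎$$

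## Appendix B. Proof of Theorem 2

Both choices of weights satisfy

$$B_t/\alpha_t=t/c.\tag{5}$$

Indeed, $B_t=t$ when $c=1$, and $B_t=t(t+1)/2$ when $c=2$. Also $1/B_t\le\langle a_i,w_t\rangle\le\|a_i\|$, so $X$ is bounded. Until Section B.4, the permutation $\pi$ is uniform.

### B.1 An auxiliary process

Fix $\lambda>0$ and let $H_\lambda=H+\lambda I$. Since $a_ia_i^\top\preceq H_\lambda$,

$$\|a_i\|_{H_\lambda^{-1}}\le1\qquad\text{for every }i.\tag{6}$$

For the analysis only, draw $y_1\sim\mathcal N(0,T^{-2}H_\lambda^{-1})$ and $\tau_1,\dots,\tau_T\sim\mathrm{Exp}(1)$, independently of each other and of everything else. Set

$$y_{t+1}=y_t+\alpha_t\tau_tv_t .$$

Thus $y_t$ is a noisy version of $B_tw_t-w_1$.

Define $\Lambda(s)=\log(1+s)$ for $s\ge0$ and $\Lambda(s)=s$ for $s<0$. This function is concave and continuously differentiable, with $0<\Lambda'\le1$. For a set $J$ of indices, let

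$$\Phi_J(y)=\sum_{i\in J}\Lambda(\langle a_i,y\rangle).$$

Let $J_t=\{\pi(1),\dots,\pi(t)\}$. The states $\omega_t=(J_t,u_t,y_{t+1})$, for $0\le t\le T$, form a Markov chain. We attach to its $t$-th transition the positive weight

$$L_t=B_t\,\Lambda'(\langle r_t,y_t\rangle)\,\langle r_t,w^*\rangle\,\exp\Big(\xi_t-x_t\langle r_t,w^*\rangle+\tau_t-\frac{\Phi_{J_t}(y_{t+1})-\Phi_{J_t}(y_t)}c\Big).$$

### B.2 Reversing one round

Let $\nu_t$ be the product of the uniform distribution on $t$-element subsets of $\{1,\dots,T\}$ and Lebesgue measure on $\mathbb R^{2m}$.

**Lemma 4.** *For $1\le t\le T$ and every measurable $f\ge0$,*

$$\int\mathbb E\big[L_t\,f(\omega_t)\mid\omega_{t-1}=\omega\big]\,d\nu_{t-1}(\omega)\le\int f\,d\nu_t .$$

*Proof.* All integrands are nonnegative, so we may integrate in any order.

Choosing a uniform $(t-1)$-element set and adding a uniform new index $i$ is equivalent to choosing a uniform $t$-element set $J$ and then a uniform $i\in J$. Write the expectations over $x_t$ and $\tau_t$ as integrals, using Lemma 1. The factors $e^{\xi_t}$ and $e^{\tau_t}$ in $L_t$ cancel the exponential factors of the two densities.

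Let $b_i=\langle a_i,w^*\rangle>0$. The left side of the lemma is then the average over $J$ of

$$\frac{B_t}t\sum_{i\in J}\int\Lambda'(\langle a_i,y\rangle)\,\langle a_i,v(u')\rangle\;b_ie^{-b_ix}\;e^{-(\Phi_J(y')-\Phi_J(y))/c}\,f(J,u',y')\;du\,dy\,dx\,d\tau ,$$

where $x,\tau>0$, $\ u'=u+xa_i$ and $y'=y+\alpha_t\tau\,v(u')$.

For fixed $i$ and $x$, change variables from $u$ to $u'$. This is a translation. Afterwards $x$ appears only in $b_ie^{-b_ix}$, which integrates to one. Summing over $i$ and using (5) leaves

$$\int\frac{\alpha_t}c\big\langle\nabla\Phi_J(y),v(u')\big\rangle\,e^{-(\Phi_J(y')-\Phi_J(y))/c}\,f(J,u',y')\;du'\,dy\,d\tau .$$

For fixed $u'$ and $\tau$, change variables from $y$ to $y'$. This is also a translation. With

$$h(\tau)=\frac1c\Big(\Phi_J(y')-\Phi_J\big(y'-\alpha_t\tau\,v(u')\big)\Big),$$

the expression becomes

$$\int f(J,u',y')\Big(\int_0^\infty h'(\tau)\,e^{-h(\tau)}\,d\tau\Big)du'\,dy' .$$

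Since $h(0)=0$ and $h'\ge0$, the inner integral is at most one. Averaging over $J$ completes the proof. ∎

Let $p$ be the joint density of $(u_0,y_1)$, which is positive everywhere. Let $q$ be any probability density on $\mathbb R^{2m}$. Define $f_T=q$ and, going backwards,

$$f_{t-1}(\omega)=\mathbb E[L_tf_t(\omega_t)\mid\omega_{t-1}=\omega].$$

The sets $J_0$ and $J_T$ are deterministic, so $\nu_0$ and $\nu_T$ are Lebesgue measure. The Markov property and $T$ applications of Lemma 4 give

$$\mathbb E\Big[\frac{q(u_T,y_{T+1})}{p(u_0,y_1)}\prod_{t=1}^TL_t\Big]=\int f_0\,d\nu_0\le\int q\,d\nu_T=1.\tag{7}$$

### B.3 From the weights to the regret

Let $\mathbb E'$ denote expectation over $y_1,\tau_1,\dots,\tau_T$ alone, with the actual run of the algorithm held fixed.

**The product of the weights.** The potential terms telescope:

$$\sum_{t=1}^T\big(\Phi_{J_t}(y_{t+1})-\Phi_{J_t}(y_t)\big)=\Phi_{J_T}(y_{T+1})-\sum_{t=1}^T\Lambda(\langle r_t,y_t\rangle).$$

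Next, $\log\Lambda'(s)=-\Lambda(s)-\max\{-s,0\}$ for every $s$, and $\langle r_t,y_t\rangle\ge\langle r_t,y_1\rangle$. Hence

$$\log\Lambda'(\langle r_t,y_t\rangle)\ge-\Lambda(\langle r_t,y_t\rangle)-|\langle r_t,y_1\rangle| .$$

Finally, Lemma 2 gives $\sum_t(\xi_t-x_t\langle r_t,w^*\rangle)\ge-2\|u_0\|$. Combining these three facts,

$$\begin{aligned}\sum_t\log L_t\ \ge\ &F(w^*)+\sum_t\log B_t+\sum_t\tau_t-2\|u_0\|-\sum_t|\langle r_t,y_1\rangle|\\&-\Big(1-\frac1c\Big)\sum_t\Lambda(\langle r_t,y_t\rangle)-\frac1c\,\Phi_{J_T}(y_{T+1}).\end{aligned}$$

We now apply $\mathbb E'$. We have $\mathbb E'\tau_t=1$, and (6) gives $\mathbb E'|\langle r_t,y_1\rangle|\le1/T$. Also $\mathbb E'y_t=B_tw_t-w_1$. By concavity of $\Lambda$, for every $i$ and every $t\le T+1$,

$$\mathbb E'\Lambda(\langle a_i,y_t\rangle)\le\Lambda\big(B_t\langle a_i,w_t\rangle-1\big)=\log B_t+\log\langle a_i,w_t\rangle .$$

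Therefore

$$\mathbb E'\sum_t\log L_t\ge X-1-2\|u_0\|+T-\frac1c\Big(T\log B_{T+1}-\sum_{t=1}^T\log B_t\Big).$$

By summation by parts and (5),

$$T\log B_{T+1}-\sum_{t=1}^T\log B_t=\sum_{t=1}^Tt\log\Big(1+\frac{\alpha_t}{B_t}\Big)\le cT.$$

We conclude that

$$\mathbb E'\sum_t\log L_t\ge X-1-2\|u_0\|.\tag{8}$$

**The ratio of the densities.** Choose $q$ to be the product of the densities of

$$\mathcal N\big(0,\ I/m+81T^2H_\lambda\big)\qquad\text{and}\qquad\mathcal N\big(0,\ T^{-2}H_\lambda^{-1}+8T^4I\big).$$

Applying Lemma 3 to each factor gives

$$\begin{aligned}\log\frac{p(u_0,y_1)}{q(u_T,y_{T+1})}\le\ &\frac12\log\det(I+81mT^2H_\lambda)+\frac12\log\det(I+8T^6H_\lambda)\\&+\frac{\|u_T-u_0\|^2_{H_\lambda^{-1}}}{162T^2}+\frac{\|y_{T+1}-y_1\|^2}{16T^4}.\end{aligned}$$

The first two terms sum to at most $\Gamma_\lambda=\log\det(I+81mT^6H_\lambda)$.

For the third term, let $M=2\|u_0\|+\sum_t\xi_t$. By (6) and Lemma 2,

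$$\|u_T-u_0\|_{H_\lambda^{-1}}\le\sum_tx_t\le M.$$

For the fourth term, we have $\|v_t\|\le1$, $\ \mathbb E'\tau_t^2=2$ and $\sum_t\alpha_t\le2T^2$. Minkowski's inequality then gives $\mathbb E'\|y_{T+1}-y_1\|^2\le8T^4$. Hence

$$\mathbb E'\log\frac{p(u_0,y_1)}{q(u_T,y_{T+1})}\le\Gamma_\lambda+\frac{M^2}{162T^2}+\frac12.\tag{9}$$

**Combining the two.** Apply Jensen's inequality to $\mathbb E'$ in (7), and insert (8) and (9). The actual run does not depend on $\lambda$, so we may let $\lambda\to0$. We obtain

$$\mathbb E\,e^{X-\Gamma-N}\le1,\qquad\text{where}\quad N=\frac32+2\|u_0\|+\frac{M^2}{162T^2}.\tag{10}$$

### B.4 Expectation and high probability

*Part (a).* The variable $N$ depends only on the learner's randomness. Since $\mathbb E\|u_0\|^2=1$,

$$(\mathbb EM^2)^{1/2}\le2+\sqrt{T^2+T}\le4T,$$

and so $\mathbb EN\le4$.

Replacing $U$ by $Q$ changes the joint law of the permutation and the learner's randomness by relative entropy $\mathrm{KL}(Q\|U)$. The Donsker–Varadhan inequality and (10) give

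$$\mathbb E_Q[X-\Gamma-N]\le\mathrm{KL}(Q\|U)+\log\mathbb E_U\,e^{X-\Gamma-N}\le\mathrm{KL}(Q\|U).$$

*Part (b).* Let $\ell=\log(3/\delta)\le T$. Each of the following events fails with probability at most $\delta/3$:

- $X\le\Gamma+N+\ell$, by (10) and Markov's inequality.
- $\|u_0\|\le1+\sqrt{2\ell}$, by Gaussian concentration.
- $\sum_t\xi_t\le2T\log2+2\ell$, by Markov's inequality and $\mathbb Ee^{\xi_t/2}=2$.

Suppose all three hold. Then $2\|u_0\|\le4+\ell\le5T$ and $\sum_t\xi_t\le4T$, so $M\le9T$. It follows that $N\le6+\ell$, and hence $X\le\Gamma+6+2\ell$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 1

On the simplex, $K(u)=\max_ju_j$. Let $v(u)$ be the basis vector of the smallest maximizing index.

Suppose that $b=K(u_{t-1})$ at the start of round $t$, as is true initially. After step 2, every coordinate of $u_{t-1}$ is strictly below $b$. A coordinate $j$ with $r_{t,j}>0$ reaches $b$ at $x=(b-u_{t-1,j})/r_{t,j}$, and the other coordinates do not move. So step 3 solves (4), and its minimizing indices are exactly the maximal coordinates of $u_t$.

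Thus $v_t$ is the $j_t$-th basis vector and $b=K(u_t)$. Step 4 maintains $S=B_{t+1}w_{t+1}$ and $B=B_{t+1}$. Only coordinates in the support of $r_t$ are read or written. ∎

### C.2 Proof of Theorem 3

Concavity of the logarithm, applied to the eigenvalues of $H$, gives

$$\Gamma\le m\log\big(1+81T^6\,\mathrm{tr}H\big).\tag{11}$$

Here $m=d$. After scaling, each $a_i$ is nonnegative with entries summing to $d$. Hence $\|a_i\|\le d$ and $\mathrm{tr}H\le Td^2$, so $\Gamma\le\Gamma_d$.

Apply Theorem 2. For $c=2$, use $\mathrm{Reg}_T\le2X$, which holds because $\mathrm{Gap}_T\ge0$. For $c=1$, use $\mathrm{Gap}_T=X$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 4

Run Algorithm 1 with $\alpha_t=t+1$ on $T$ independent samples. Output $\hat w=w_t$ for a uniformly random $t\le T$, chosen in advance. Since $w_t$ is independent of $r_t$, every fixed $w\in\Delta^d$ satisfies

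$$W(w)-\mathbb E[W(\hat w)]=\frac1T\,\mathbb E\sum_{t=1}^T\log\frac{\langle r_t,w\rangle}{\langle r_t,w_t\rangle}\le\frac{\mathbb E[\mathrm{Reg}_T]}T\le\frac{2\Gamma_d+8}T .$$

The right side is at most $\epsilon$ for some $T=O(\frac d\epsilon\log\frac d\epsilon)$. By Proposition 1, the expected time is $O(d+sT)$. ∎

### D.2 Proof of Theorem 5

The Hermitian matrices form a Euclidean space of dimension $m=d^2$ under the Frobenius norm, and density matrices lie in its unit ball. After scaling, $a_i\succeq0$ and $\mathrm{tr}\,a_i=d$, so $\|a_i\|\le d$. Assumption 1 holds, and (11) gives $\Gamma\le d^2\log(1+81d^2T^7)$. The bounds follow from Theorem 2.

For the implementation, note that $K(u)=\lambda_{\max}(u)$. Maintain $b=K(u_0)+\sum_{s\le t}\xi_s$, and let $P=bI-u_{t-1}\succ0$. Equation (4) says that $P-x_tr_t$ is positive semidefinite and singular. Equivalently,

$$x_t=1/\lambda_{\max}\big(P^{-1/2}r_tP^{-1/2}\big).$$

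Take $v_t$ to be the projector onto a top eigenvector of $u_t$, selected by a fixed rule.

If $r_t=\psi\psi^*$, solve $P\phi=\psi$. Then $x_t=1/(\psi^*\phi)$, and the kernel of $P-x_t\psi\psi^*$ is spanned by $\phi$. So $v_t=\phi\phi^*/\|\phi\|^2$. ∎

### D.3 Proof of Theorem 6

**Rounding to the grid.** Moving a mean from outside $[-R,R]$ to the nearest endpoint increases its likelihood at every $z_i$. So we may assume that $\mu$ is supported on $[-R,R]$.

The grid spacing is at most $T^{-1/2}$. Round each $\theta$ to a random neighboring grid point $\theta'$ with $\mathbb E\theta'=\theta$. Then $\mathrm{Var}(\theta')\le1/(4T)$, and Jensen's inequality gives

$$\mathbb E\,\varphi(z-\theta')\ge\exp\big(\mathbb E\log\varphi(z-\theta')\big)\ge\varphi(z-\theta)\,e^{-1/(8T)} .$$

Restricting $\mu$ to the grid therefore lowers the best total log-likelihood by at most $1/8$. By Theorem 2(a), the quantity to be bounded is at most $2\Gamma+8+1/8$.

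**Bounding $\Gamma$.** The scaled data have entries

$$a_{i,j}=\frac{e^{\theta_jz_i-\theta_j^2/2}}{Z_i},\qquad Z_i=\frac1d\sum_{j=1}^de^{\theta_jz_i-\theta_j^2/2}\ge e^{-3R^2/2}.$$

For $k\ge0$, let $V_k$ be the span of the vectors $(\theta_j^le^{-\theta_j^2/2})_{j\le d}$ with $0\le l<k$. For $|s|\le R^2$,

$$\sum_{l\ge k}\frac{|s|^l}{l!}\le2^{-k}\sum_{l\ge0}\frac{(2|s|)^l}{l!}\le2^{-k}e^{2R^2}.$$

Truncating the Taylor series of $e^{\theta_jz_i}$ therefore gives $\mathrm{dist}(a_i,V_k)^2\le d\,4^{-k}e^{7R^2}$.

Since $\dim V_k\le k$, the Courant–Fischer theorem bounds the $(k+1)$-th largest eigenvalue of $H$, for $k<d$, by

$$\sum_{i=1}^T\mathrm{dist}(a_i,V_k)^2\le Td\,4^{-k}e^{7R^2}.$$

Let $\kappa=81d^2T^7e^{7R^2}$ and $k_0=\lceil\log_4\kappa\rceil$. Then

$$\Gamma\le\sum_{k\ge0}\log(1+\kappa4^{-k})\le k_0\log(1+\kappa)+\sum_{k\ge k_0}\kappa4^{-k}\le k_0\log(1+\kappa)+\frac43 .$$

Since $d=O(R\sqrt T)$, we have $\log\kappa=O(R^2+\log T)$. Hence $\Gamma=O\big((R^2+\log T)^2\big)$. ∎
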